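\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{nb}{Remark}

\begin{document}

\title{On the Memory of the Conditional Firing Rate of Linear Two-Compartment and Colored-Noise Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimators of the conditional firing rate often treat the interspike intervals (ISIs) as a Markov chain of low order. We determine how accurate this is for two linear integrate-and-fire neurons with constant parameters: the stochastic two-compartment model and the leaky integrator with Ornstein--Uhlenbeck input. For all parameter values the stationary ISI sequence is ergodic and is not Markov of any order. However, the relative error made by conditioning the firing rate on the last $k$ ISIs only is at most $C(2-\sqrt3)^k$. The prefactor $C$ depends on the neuron. The base $2-\sqrt3$ does not, and no smaller base is valid for all these neurons. The proof rests on a bound that contains no parameter: given the preceding spike times, the maximal correlation between the hidden states at two spikes $k$ intervals apart is at most $1/2,\,1/7,\,1/26,\dots$ for $k=1,2,3,\dots$

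\medskip
\noindent\textit{Keywords:} Firing rate; Markov ISIs; Two-compartment model; Colored noise; Filter stability.
\end{abstract}

\section{Introduction}

When successive ISIs are dependent, the tendency of a neuron to fire is described by its firing rate conditioned on the history of the spike train. This is a function of infinitely many ISIs, and in practice the history has to be truncated. \citet{BPS} keep one ISI, and give a non parametric estimator that is consistent for Markov, ergodic and stationary ISIs. One would like to know whether a biophysical neuron satisfies these hypotheses and, if it does not, how many ISIs should be kept.

Their test case is the two-compartment model of \citet{LR}, in which the dendritic potential is not reset after a spike. \citet{BS} found parameter values for which its ISIs behave statistically like a stationary Markov chain. In the simulations of \citet{BPS} a first order description is accepted for moderate inputs. It is rejected for a strong input, where a chain of order two is suggested. The same question arises for the leaky integrate-and-fire neuron with Ornstein--Uhlenbeck input, the usual model of synaptically filtered noise.

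Few exact results are available for these models, since even the law of a single ISI has no known closed form. \citet{BSZ} compute the first passage density numerically from an integral equation. \citet{Lindner} and \citet{SDL} obtain serial correlations for weak colored noise, and \citet{Schwalger} approximates the hazard rate through level crossings. These works do not bound the influence of an old ISI once the more recent ones are known.

Such a bound is a statement about the stability of a nonlinear filter. Log-concavity has been used to prove filter stability by \citet{Stannat} and \citet{Whiteley}. Their observations have smooth positive likelihoods and their rates depend on the coefficients of the model. Here the observations are exact hitting times of a degenerate diffusion. That spike times impose convex constraints on a Gaussian path was observed by \citet{PPS}, who deduced the log-concavity of the likelihood of an integrate-and-fire model.

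Our aim is to settle the question for both models, with no weak noise or small correlation time approximation. We prove that the stationary ISIs are never Markov of finite order, and that the error of the order $k$ firing rate is $O((2-\sqrt3)^k)$ for every neuron. The base is attained in the limit of strong input. The number $2-\sqrt3$ is familiar as the decay rate of cubic spline interpolation on equally spaced knots \citep{ANW}; see \citet{DMS} for related bounds on band matrices. We show that it remains an upper bound for arbitrary ISIs, in the presence of leakage, and under the constraint that the potential stays below threshold. The method combines the covariance formula of \citet{HS} with a weight argument in the manner of \citet{CT}. The new ingredient is a piecewise linear fractional weight that loses nothing in the constant.

Section \ref{S2} introduces the model and the firing rates, and Section \ref{S3} states the main results. Section \ref{S4} applies them to the two-compartment neuron and gives a non sharp extension to longer chains of compartments. All proofs are in the Appendices.

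\section{The model and its conditional firing rates}\label{S2}

Between spikes, the membrane potential $V$ and a hidden variable $X$ satisfy
\begin{equation}\label{model}
dV=(X-aV)\,dt,\qquad dX=(\mu-bX+gV)\,dt+\sigma\,dB,
\end{equation}
where $B$ is a Brownian motion. When $V$ reaches the threshold $S$ a spike is emitted, $V$ is reset to $0$, and $X$ is unchanged. We always assume
\begin{equation}\label{par}
a,b,\sigma,S>0,\qquad 0\le g<ab,\qquad \mu\in\R .
\end{equation}

\begin{example}[Colored noise]
For $g=0$ this is the leaky integrate-and-fire neuron with membrane time constant $1/a$, driven by an Ornstein--Uhlenbeck current with correlation time $1/b$.
\end{example}

\begin{example}[Two compartments]\label{ex2}
Consider the model of \citet{LR}, with dendritic potential $X_1$, somatic potential $X_2$, leakage $\alpha>0$ and coupling $\alpha_r>0$. It is \eqref{model} with $V=X_2$, $X=\alpha_rX_1$, $a=b=\alpha+\alpha_r$ and $g=\alpha_r^2$. The input intensity and the noise amplitude are multiplied by $\alpha_r$.
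\end{example}

Put $p=a+b$ and $q=ab-g$. Eliminating $X$ gives
\begin{equation}\label{L}
LV=\mu+\sigma\dot B,\qquad L=D^2+pD+q=(D+\kappa_1)(D+\kappa_2),
\end{equation}
where $D=d/dt$ and, by \eqref{par}, $\kappa_1,\kappa_2$ are real and positive. Let $l_i$ be the firing epochs, with $l_0=0$, and let $T_i=l_i-l_{i-1}$ be the ISIs. The hidden state at a spike is described by the slope at threshold,
\[
W_i=V'(l_i-)=X(l_i)-aS\ge0 .
\]
The slope just after the reset is $W_i+aS$. By the strong Markov property, the law of $(T_{i+1},W_{i+1})$ given the past depends only on $W_i$. We write $K_t(w,w')$ for its density at $(t,w')$ when $W_i=w$; it is given in \eqref{K} below.

\begin{lemma}\label{stat}
The chain $\{W_i\}$ is geometrically ergodic. Its unique stationary law has a density $\nu$ that is bounded below on compact subsets of $(0,\infty)$ and satisfies $\nu(w)\le C_\beta e^{-\beta w}$ for every $\beta>0$. In particular the stationary sequence $\{T_i\}_{i\in\mathbb Z}$ is ergodic.
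\end{lemma}

For the stationary train, let $h_\infty(t)$ be the hazard rate function of $T_1$ given all $T_i$, $i\le0$. It is the true conditional firing rate on $(0,l_1]$. Let $h_k(t)$ be the hazard rate function of $T_1$ given $T_0,\dots,T_{1-k}$. We measure the effect of the truncation by
\begin{equation}\label{ek}
e_k=\e\int_0^{T_1}|h_\infty(t)-h_k(t)|\,dt .
\end{equation}
This is a relative error, because $\e\int_0^{T_1}h_\infty(t)\,dt=1$. It vanishes if and only if the ISIs are Markov of order $k$.

Under the finite measure $1_{\{0<t<T_1\}}\,dt\,d\p$, the function $h_k$ is the conditional expectation of $h_\infty$ given $(t,T_0,\dots,T_{1-k})$. Hence every function $\tilde h$ of these variables satisfies
\begin{equation}\label{best}
e_k\le 2\,\e\int_0^{T_1}|h_\infty(t)-\tilde h(t)|\,dt .
\end{equation}
In particular $e_{k'}\le2e_k$ for $k'\ge k$.

\section{Memory of the firing rate}\label{S3}

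Throughout the paper
\[
\rho=2-\sqrt3=0.2679\ldots,\qquad r_k=\frac{2}{\rho^{k}+\rho^{-k}},
\]
so that $r_0,r_1,r_2,r_3,r_4=1,\frac12,\frac17,\frac1{26},\frac1{97}$.

\begin{theo}\label{main}
Consider the stationary spike train of \eqref{model}--\eqref{par}.
\begin{enumerate}
\item[(i)] There are $c,C,\gamma>0$, depending on the parameters, such that
\[
c\,\gamma^k\le e_k\le C\,(2-\sqrt3)^k,\qquad k\ge1 .
\]
In particular the ISIs are not a Markov chain of any finite order.
\item[(ii)] For any fixed $a,b,g,\sigma,S$,
\[
\lim_{\mu\to\infty}\ \liminf_{k\to\infty}\ e_k^{1/k}=2-\sqrt3 .
\]
\end{enumerate}
\end{theo}

The upper bound comes from an inequality that holds for every observed history and has no unspecified constant. The maximal correlation of two random elements is the supremum of $|\Corr(F_1,F_2)|$ over square integrable functions $F_1$ of the first and $F_2$ of the second. We call a probability density $\psi$ on $[0,\infty)$ \emph{admissible} if $\psi(w)e^{pw^2/(2\sigma^2)}$ is log-concave.

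\begin{theo}\label{corr}
Assume \eqref{par} and let $W_0$ have an admissible density. For all $k\ge1$ and $t_1,\dots,t_k>0$, conditionally on $T_1=t_1,\dots,T_k=t_k$, the maximal correlation of $W_0$ and $W_k$ is at most $r_k$. For each choice of the parameters and each $k$, no smaller constant is valid for all admissible densities and all $t_1,\dots,t_k$.
\end{theo}

Admissibility is produced by the dynamics itself.

\begin{lemma}\label{adm}
(i) If $W_0$ is deterministic or has a log-concave density, the law of $W_n$ given $T_1,\dots,T_n$ is admissible for every $n\ge1$. (ii) For the stationary train, the law of $W_0$ given all $T_i$, $i\le0$, is almost surely admissible.
\end{lemma}

\begin{nb}
By the Markov property, Theorem \ref{corr} extends to the whole trajectory before $l_0$ and the whole trajectory after $l_k$. Suppose that all spike times of the stationary train up to $l_k$ are known. Then an exact intracellular record that ends at $l_0$ explains at most the fraction $r_k^2$ of the remaining variance of any statistic of the future. This fraction is $1/4$, $1/49$ and $1/676$ for $k=1,2,3$, however long the time constants are in comparison with the ISIs.
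\end{nb}

\begin{nb}
The bound of Theorem \ref{corr} also holds for a continuous deterministic input $\mu(t)$. The input changes only the linear terms of the Gaussian exponents in the proof.
\end{nb}

\section{Application to compartmental neural models}\label{S4}

Let us return to Example \ref{ex2}. Two of the three hypotheses of \citet{BPS} hold for all parameter values: by Lemma \ref{stat} there is a unique stationary regime, and it is ergodic. The Markov hypothesis holds for none. Their estimator targets $h_1$, and by \eqref{best} no function of the last ISI and of the elapsed time is closer to the true firing rate than $e_1/2>0$. Passing to order two does not remove the bias.

On the other hand, an error $\varepsilon$ is reached with $k=0.76\ln(1/\varepsilon)+O(1)$ intervals, and only the additive term depends on the neuron. The slowest possible decay is approached for strong input. This is consistent with the simulations of \citet{BPS}, in which the first order description fails at the largest input.

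A parameter-free rate is not peculiar to two compartments. Consider a chain of $d$ leaky compartments, with the input at one end and the soma at the other, in which only the soma is reset. Eliminating the dendritic potentials gives
\begin{equation}\label{chain}
(D+\kappa_1)\cdots(D+\kappa_d)V=\mu+\sigma\dot B,\qquad \kappa_j>0,\quad\sigma>0 .
\end{equation}
At a spike $V$ goes from $S$ to $0$, and $V',\dots,V^{(d-1)}$ jump by fixed amounts. Let now $W_i$ be the vector of these derivatives at $l_i-$.

\begin{theo}\label{multi}
For each $d\ge2$ there is $\theta_d<1$, depending only on $d$, with the following property. In the model \eqref{chain} with deterministic $W_0$, for all $n,k\ge1$ and conditionally on any values of $T_1,\dots,T_{n+k}$, the maximal correlation of $W_n$ and $W_{n+k}$ is at most $2\theta_d^{\lfloor k/(d-1)\rfloor}$.
\end{theo}

\section{Conclusions}

For the linear two-compartment and colored-noise neurons, no choice of the parameters makes the ISIs Markov of finite order. Markov approximations nevertheless converge geometrically, and the worst rate over all these neurons is exactly $2-\sqrt3$ per spike. The hidden variable may relax arbitrarily slowly. The bound is uniform because each spike measures that variable anew.

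We have not shown that the prefactor in Theorem \ref{main} is bounded over all parameters, and we have not found the best $\theta_d$ for $d\ge3$. The proofs use the linearity of the subthreshold dynamics, so they do not cover exponential or conductance based models.

\appendix

\section{The transition density and proof of Lemma \ref{stat}}\label{A}

Below, $c$ and $C$ denote positive constants that may depend on the parameters, and $\p_w$ is the law given $W_0=w$.

Let $V^w$ solve \eqref{L} with no threshold, with initial value $0$ and initial slope $w+aS$. It is a Gaussian process with $C^1$ paths. By the Cameron--Martin description of its law, the joint density of finitely many of its values and slopes at times in $(0,t]$ is proportional to
\begin{equation}\label{CM}
\exp\Big(-\frac1{2\sigma^2}\min_v\int_0^t(Lv-\mu)^2\Big).
\end{equation}
The minimum is over paths $v$ in the Sobolev space $H^2$ with the given initial data, values and slopes. The normalizing constant does not depend on $w$. In particular the density of $(V^w(t),(V^w)'(t))$ at $(S,w')$ is $Z_t^{-1}e^{-A_t(w,w')}$, where $A_t$ is a quadratic polynomial. We call $V^w$ conditioned on these final data the bridge, and we let $\pi_t(w,w')$ be the probability that the bridge is at most $S$ on $[0,t]$.

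Almost surely $V^w$ is never tangent to the level $S$ (Bulinskaya's lemma). Thus $T_1$ is the only $t$ such that $V^w(t)=S$ and $V^w\le S$ on $[0,t]$. For a weight $Y$ depending on the time and on the path, the Rice formula \citep[Theorem 6.4]{AW} states that
\[
\e\sum_{t:\,V^w(t)=S}Y(t,V^w)=\int\e\big[|(V^w)'(t)|\,Y(t,V^w)\,\big|\,V^w(t)=S\big]f_{V^w(t)}(S)\,dt .
\]
It is stated for bounded continuous weights on compact time intervals. Since both sides are measures, it extends to nonnegative measurable weights. It gives
\begin{equation}\label{K}
K_t(w,w')=(w')_+\,Z_t^{-1}e^{-A_t(w,w')}\,\pi_t(w,w') .
\end{equation}

The bridge is an affine function of $(w,w')$ plus a centered Gaussian process whose law does not depend on $(w,w')$. Marginals of log-concave functions are log-concave \citep{Prekopa}. Applying this on finite time grids and passing to the limit shows that $\pi_t$ is log-concave. If $w'>0$, some smooth path with the required boundary data stays strictly below $S$ on $[0,t)$. All $C^1$-close paths with the same boundary data then stay below $S$, and they have positive probability. So $K_t$ is positive and continuous on $\R\times(0,\infty)$.

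When $W_0$ has density $\psi$, conditioning on $T_1=t_1,\dots,T_k=t_k$ refers to the density of $(W_0,\dots,W_k)$ proportional to
\begin{equation}\label{post}
\psi(w_0)\prod_{i=1}^kK_{t_i}(w_{i-1},w_i).
\end{equation}

\begin{lemma}\label{tail}
For every $\beta>0$ there is $C_\beta$ such that $K_t(w,w')\le C_\beta\exp(C_\beta w-ct-\beta w')$ for all $t>0$ and $w,w'\ge0$.
\end{lemma}

\begin{proof}
We first show that, uniformly in $w\ge0$,
\begin{equation}\label{surv}
\p(V^w\le S\text{ on }[0,t])\le Ce^{-ct}.
\end{equation}
The impulse response of $L$ is nonnegative, so $V^w\ge V^0$. The variables $V^0(js)$, $1\le j\le N$, have bounded means. Let $v$ be the stationary variance. Given $\epsilon>0$, for large $s$ their covariance matrix lies between $(1-\epsilon)vI$ and $(1+\epsilon)vI$, for all $N$. Their density is then at most $((1+\epsilon)/(1-\epsilon))^{N/2}$ times that of independent normal variables with the same means and variance $(1+\epsilon)v$. Each of the latter is below $S$ with probability at most some $\vartheta<1$ independent of $\epsilon$ and $s$. A small $\epsilon$ gives \eqref{surv}.

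The mean $m_t$ of $V^w(t)$ satisfies $|m_t'|\le C(1+w)$ and $|m_t|\le C(1+w)t$. For $t\le1$ the covariance of value and slope is comparable with $\mathrm{diag}(t^3,t)$. Hence
\[
K_t(w,w')\le Cw't^{-2}e^{-c(S-m_t)^2/t^3}e^{-c(w'-m_t')^2}\le C(1+w)^2w'e^{-c(w'-m_t')^2},
\]
where we distinguished whether or not $C(1+w)t\le S/2$. For $t\ge1$ we keep the constraint on $[0,t-1]$ only and use the Markov property at time $t-1$. The transition density over a unit of time is bounded, so the Cauchy--Schwarz inequality and \eqref{surv} give
\[
K_t(w,w')\le Cw'e^{-ct}\big(Z_t^{-1}e^{-A_t(w,w')}\big)^{1/2}\le Cw'e^{-ct}e^{-c(w'-m_t')^2}.
\]
These two bounds imply the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{stat}]
Integrating $d(X+bV)=(\mu-qV)\,dt+\sigma\,dB$ over an ISI gives
\begin{equation}\label{drift}
W_1=W_0-bS+\int_0^{T_1}(\mu-qV)\,dt+\sigma B(T_1).
\end{equation}
Let $w\to\infty$ and $t_w=2S/w$. The mean of $V^w(t_w)$ tends to $2S$ and its variance is $O(w^{-3})$, so $\p_w(T_1>t_w)\le e^{-cw^3}$. By Lemma \ref{tail} and Cauchy--Schwarz, $\e_w[e^{\beta W_1};T_1>t_w]\to0$. On $\{T_1\le t_w\}$ the sum of the last two terms of \eqref{drift} is at most
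\[
t_w\Big(|\mu|+q\sup_{t\le t_w}|V^w(t)|\Big)+\sigma\sup_{t\le t_w}|B(t)|,
\]
and the exponential moments of this variable tend to $1$. Therefore $\limsup_{w\to\infty}\e_we^{\beta(W_1-w)}\le e^{-\beta bS}<1$. Moreover $\e_we^{\beta W_1}$ is bounded on bounded sets.

The transition density $\int K_t\,dt$ is positive and, by Fatou's lemma, lower semicontinuous on $[0,\infty)\times(0,\infty)$. So the chain is irreducible and aperiodic, and bounded sets are small. The geometric drift criterion \citep[Theorems 15.0.1 and 14.3.7]{MT} gives geometric ergodicity and $\int e^{\beta w}\nu(dw)<\infty$ for every $\beta$. The bounds on the density follow from $\nu(w')=\iint K_t(w,w')\,dt\,\nu(dw)$. The chain $(T_i,W_i)$ inherits ergodicity from $\{W_i\}$.
\end{proof}

\section{Two auxiliary inequalities}

\begin{lemma}\label{weight}
Every interval $[l,l']$ carries a smooth positive function $\chi$, with $\chi(l')/\chi(l)=\rho^{-2}$, such that
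\[
\int_l^{l'}u^{(j)}(\chi u)^{(j)}\ge0,\qquad j=0,1,2,
\]
for all $u\in H^2[l,l']$ that vanish at $l$ and $l'$.
\end{lemma}

\begin{proof}
By an affine change of variable we may take the interval $[-x_0,x_0]$ with $x_0=1/\sqrt3$. By density we may take $u$ smooth. Let
\[
\chi(x)=\frac{1+x}{1-x},
\]
so that $\chi(\pm x_0)=2\pm\sqrt3$. Write $u=(1-x)v$. Then $\chi u=(1+x)v$ and $v(\pm x_0)=0$. The case $j=0$ is clear. The case $j=1$ follows from
\[
u'(\chi u)'=(1-x^2)v'^2-(xv^2)'.
\]
For $j=2$ we have $u''(\chi u)''=v''^2-((xv)'')^2$, so we must prove $\|xv''+2v'\|\le\|v''\|$ in $L^2$. On both sides the even and odd parts of $v$ contribute orthogonally, so we treat them separately.

If $v$ is even, write $v'=x\omega$ with $\omega$ smooth. Then
\[
v''^2-(xv''+2v')^2=x^2(1-x^2)\,\omega'^2+\big(x(1-3x^2)\,\omega^2\big)',
\]
and the last term integrates to zero because $3x_0^2=1$.

If $v$ is odd, $v'$ has mean zero on $[0,x_0]$. Wirtinger's inequality gives $\|v'\|\le(x_0/\pi)\|v''\|$. Hence $\|xv''+2v'\|\le x_0(1+2/\pi)\|v''\|$, and $x_0(1+2/\pi)<0.95$.
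\end{proof}

\begin{lemma}\label{cov}
Let $M$ be a positive definite matrix and let $\Theta=\mathrm{diag}(\theta_j)$, $\theta_j>0$, satisfy $\langle Mx,\Theta x\rangle\ge0$ for all $x\in\R^N$. Consider a probability density proportional to $e^{-\langle Mx,x\rangle/2}\prod_j\psi_j(x_j)$, with each $\psi_j$ log-concave. Let $F_1$ depend only on coordinates with $\theta_j=\theta$, and $F_2$ only on coordinates with $\theta_j=\theta'$. Then
\[
|\Corr(F_1,F_2)|\le\frac{2\sqrt{\theta\theta'}}{\theta+\theta'} .
\]
\end{lemma}

\begin{proof}
It suffices to consider smooth bounded $F_1,F_2$ with bounded gradients. Replacing each $-\ln\psi_j$ by a mollified Moreau envelope approximates the density in $L^1$. So we may assume that it is $e^{-U}$, with $U$ smooth and $\nabla^2U=M+\Gamma(x)$, where $\Gamma$ is diagonal, nonnegative and bounded.

Let $\mathcal A=(-\Delta+\nabla U\cdot\nabla)\otimes I+\nabla^2U$ act on vector fields in $L^2(e^{-U})$. This operator is self-adjoint and invertible, and the formula of \citet{HS} states that
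\[
\Cov(F,\tilde F)=\e\langle\mathcal A^{-1}\nabla F,\nabla\tilde F\rangle .
\]
For $z\in\R$ take $F=F_1+zF_2$ and $\tilde F=\theta F_1+z\theta'F_2$, so that $\nabla\tilde F=\Theta\nabla F$. With $v=\mathcal A^{-1}\nabla F$ we get
\[
\Cov(F,\tilde F)=\e\langle\Theta v,\mathcal Av\rangle=\sum_j\theta_j\,\e|\nabla v_j|^2+\e\langle\Theta v,(M+\Gamma)v\rangle\ge0 .
\]
Thus $\theta\Var F_1+z(\theta+\theta')\Cov(F_1,F_2)+z^2\theta'\Var F_2\ge0$ for all $z$. The discriminant is nonpositive, which is the claim.
\end{proof}

\section{Proof of the correlation bounds}

If $u,v\in H^2[0,l]$ vanish at $0$ and $l$, integration by parts gives
\begin{equation}\label{parts}
\int_0^lLu\,Lv=\mathcal E(u,v)+p\,[u'v']_0^l,\qquad
\mathcal E(u,v)=\int_0^l\big(u''v''+(\kappa_1^2+\kappa_2^2)u'v'+\kappa_1^2\kappa_2^2\,uv\big).
\end{equation}

\begin{proof}[Proof of the bound in Theorem \ref{corr}]
Let $l_i=t_1+\dots+t_i$. Choose finitely many times $s_j\in(0,l_k)$, different from the $l_i$. In each factor $\pi_{t_i}$ of \eqref{post}, impose the threshold constraint at these times only. As the grid increases to a dense set, the modified density converges in $L^1$ to \eqref{post}. So it suffices to prove the bound for the modified density.

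The modified density is a marginal of a density in $x=(w_0,\dots,w_k,(v_j))$, where $v_j$ is the potential at time $s_j$. By \eqref{CM} and \eqref{K}, the latter is proportional to
\[
e^{-\langle Mx,x\rangle/2+\langle y,x\rangle}\;\psi(w_0)e^{pw_0^2/(2\sigma^2)}\prod_{i=1}^k(w_i)_+\prod_j1_{\{v_j\le S\}}
\]
for some matrix $M$ and vector $y$. Apart from the quadratic exponent, this is a product of log-concave functions of single coordinates.

We now identify $M$. Two trajectories with the same spike times have the same jumps in value and slope. Their difference is therefore $C^1$ and vanishes at each $l_i$. Let $\mathcal U$ be the space of $u\in H^2[0,l_k]$ that vanish at all the $l_i$, and call $((u'(l_i)),(u(s_j)))$ the coordinates of $u$. Then $\sigma^2\langle Mx,x\rangle$ is the minimum of
\[
p\,u'(0)^2+\int_0^{l_k}(Lu)^2=\mathcal E(u,u)+p\,u'(l_k)^2
\]
over the $u\in\mathcal U$ with coordinates $x$. In particular $M$ is positive definite. For this form, the minimizer $u$ is orthogonal to all elements of $\mathcal U$ with zero coordinates. Hence any $\tilde u\in\mathcal U$ with coordinates $\tilde x$ satisfies
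\[
\sigma^2\langle Mx,\tilde x\rangle=\mathcal E(u,\tilde u)+p\,u'(l_k)\tilde u'(l_k).
\]

Join multiples of the weights of Lemma \ref{weight} into a continuous function $\chi$ on $[0,l_k]$ with $\chi(l_i)=\rho^{-2i}$. Since $u(l_i)=0$, both one-sided derivatives of $\chi u$ at $l_i$ equal $\chi(l_i)u'(l_i)$. So $\chi u\in\mathcal U$, despite the corners of $\chi$. Its coordinates are $\Theta x$, where $\Theta$ is diagonal with entries $\chi(l_i)$ and $\chi(s_j)$. By Lemma \ref{weight},
\[
\sigma^2\langle Mx,\Theta x\rangle=\mathcal E(u,\chi u)+p\,\chi(l_k)u'(l_k)^2\ge0 .
\]
Lemma \ref{cov} with $\theta=1$ and $\theta'=\rho^{-2k}$ gives the bound $r_k$. Its optimality is proved in Appendix \ref{E}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{adm}(i)]
Admissible densities are log-concave, so by induction we may take $n=1$. By \eqref{K} and Pr\'ekopa's theorem it suffices to show that $A_t(w,w')-pw'^2/(2\sigma^2)$ is convex. By \eqref{CM} and \eqref{parts}, this holds if $\mathcal E(u,u)\ge p\,u'(0)^2$ whenever $u(0)=u(t)=0$. Expand $u$ in the functions $\sin\omega_ns$, with $\omega_n=n\pi/t$. The Cauchy--Schwarz inequality gives
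\[
\frac{u'(0)^2}{\mathcal E(u,u)}\le\frac2t\sum_{n\ge1}\frac{\omega_n^2}{(\omega_n^2+\kappa_1^2)(\omega_n^2+\kappa_2^2)}
=\frac{\kappa_2\coth\kappa_2t-\kappa_1\coth\kappa_1t}{\kappa_2^2-\kappa_1^2}\le\frac1{\kappa_1+\kappa_2}=\frac1p ,
\]
because $x\coth x-x$ is decreasing. The case $\kappa_1=\kappa_2$ follows by continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{multi}]
Let $L$ be the operator in \eqref{chain}. Formulas \eqref{CM} and \eqref{K} hold with $H^d$ in place of $H^2$, and with the positive part of the first component of $w'$ as prefactor. We repeat the proof of Theorem \ref{corr}. The coordinates are now the grid values, the slopes at $l_1,\dots,l_{n+k}$, and the remaining components of $W_n$ and $W_{n+k}$. The space $\mathcal U$ consists of the $u\in H^d$ that vanish at all the $l_i$ and whose jet $\mathbf u=(u,\dots,u^{(d-1)})$ vanishes at $0$. The form is $\int(Lu)^2$, which is positive definite on $\mathcal U$. Integration by parts gives
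\[
\int Lu\,Lv=\sum_{j=0}^d\beta_j\int u^{(j)}v^{(j)}+[\mathcal B(\mathbf u,\mathbf v)],\qquad\sum_j\beta_jx^j=\prod_j(x+\kappa_j^2),
\]
for a symmetric bilinear form $\mathcal B$. Applying this on $[0,\infty)$ to the solutions of $Lu=0$, which all decay, shows that $\mathcal B$ is nonnegative.

Fix a smooth nondecreasing $\phi$ on $[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Select $\lfloor k/(d-1)\rfloor$ consecutive blocks of $d-1$ ISIs in $[l_n,l_{n+k}]$. Let $\chi$ be continuous and locally constant outside the blocks, with $\chi(0)=1$. On a block $[l,l+\lambda]$ set
\[
\chi(s)=\chi(l)\big(1+\epsilon\,\phi((s-l)/\lambda)\big).
\]
Any $u\in\mathcal U$ has $d$ zeros in the block, so by Rolle's theorem each of $u,\dots,u^{(d-1)}$ has one. Hence $\|u^{(i)}\|\le\lambda^{j-i}\|u^{(j)}\|$ on the block, for $i\le j\le d$. Leibniz's rule then gives
\[
\int_l^{l+\lambda}u^{(j)}(\chi u)^{(j)}\ge\chi(l)(1-C_d\epsilon)\|u^{(j)}\|^2,
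\]
with $C_d$ depending only on $d$. Take $\epsilon=1/C_d$. Since $\chi$ is constant near $l_n$ and $l_{n+k}$, multiplication by $\chi$ acts diagonally on the coordinates, and $\int Lu\,L(\chi u)\ge0$. Lemma \ref{cov} gives the claim with $\theta_d=(1+\epsilon)^{-1/2}$.
\end{proof}

\section{Proof of the upper bound in Theorem \ref{main}}

We shift the indices, so that $h_\infty$ and $h_k$ refer to $T_{k+1}$ and the retained ISIs are $\mathcal T=(T_1,\dots,T_k)$. Let $\Q$ be the law of the chain started from the density $\psi(w)=e^{-w}$. Let $\phi\psi$ be the stationary conditional density of $W_0$ given the $T_i$, $i\le0$. It is a conditional average of the normalized densities $K_{T_0}(W_{-1},\cdot)$. By Jensen's inequality and Lemmas \ref{stat} and \ref{tail},
\[
\e\|\phi\|_{L^2(\psi)}\le C_0:=\iint\Big(\int K_t(w,w')^2e^{w'}dw'\Big)^{1/2}dt\,\nu(dw)<\infty .
\]

Fix the $T_i$, $i\le0$. The true law of the future is then $\phi(W_0)\,\Q$. Given $\mathcal T$, the true law of $W_k$ has density
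\[
\frac{\e_\Q[\phi(W_0)\mid W_k,\mathcal T]}{\e_\Q[\phi(W_0)\mid\mathcal T]}
\]
with respect to its law under $\Q$. Let $s$ be the standard deviation of this density under $\Q(\cdot\mid\mathcal T)$. Under this measure $(W_0,W_1,W_k)$ is a Markov chain. By Lemma \ref{adm}(i), Theorem \ref{corr} applies to $(W_1,W_k)$. Therefore
\[
s\le r_{k-1}\,\frac{\Var_\Q(\phi(W_0)\mid\mathcal T)^{1/2}}{\e_\Q[\phi(W_0)\mid\mathcal T]} .
\]
The denominator is the true density of $\mathcal T$ with respect to $\Q$. Averaging over $\mathcal T$ and then over the past yields
\begin{equation}\label{s}
\e\,s\le C_0\,r_{k-1}.
\end{equation}

Let $f$ and $\bar F$ be the density and the survival function of $T_{k+1}$ given all earlier ISIs. Let $f_\Q$, $\bar F_\Q$ and $h_\Q$ be its density, survival function and hazard rate under $\Q(\cdot\mid\mathcal T)$. Both laws arise from those of $W_k$ through the same kernel, so $f/f_\Q$ has variance at most $s^2$ under $f_\Q$. By Cauchy--Schwarz, $\int|f-f_\Q|\le s$ and $|\bar F-\bar F_\Q|\le s\bar F_\Q^{1/2}$. Consequently
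\[
\int\bar F\,|h_\infty-h_\Q|\le\int|f-f_\Q|+\int h_\Q|\bar F-\bar F_\Q|\le s+s\int f_\Q\bar F_\Q^{-1/2}=3s .
\]
Since $h_\Q$ depends only on $t$ and $\mathcal T$, inequalities \eqref{best} and \eqref{s} give $e_k\le6C_0r_{k-1}\le12C_0\rho^{k-1}$. \qed

\begin{proof}[Proof of Lemma \ref{adm}(ii)]
The law of $W_k$ under $\Q(\cdot\mid\mathcal T)$ is admissible, and it is within $L^1$ distance $s$ of the law of $W_k$ given all $T_i$, $i\le k$. Shift the indices back by $k$ and let $k\to\infty$. By \eqref{s}, the law of $W_0$ given the past ISIs is almost surely an $L^1$ limit of admissible densities. Log-concavity is preserved under almost everywhere limits, so this law is admissible.
\end{proof}

\section{Short intervals and proof of the lower bounds}\label{E}

Fix $a,b,g,\sigma,S$. Let $\tau,\eta>0$ be small, let $|\mu|\le bS/\tau$, and put $J=[(1-\eta)\tau,(1+\eta)\tau]$. We consider sequences $t_1,\dots,t_n\in J$. In this appendix all limits and $o(1)$ terms refer to $(\tau,\eta)\to0$, unless stated otherwise. They are uniform in $\mu$, in $n$ and in the sequence.

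\subsection*{The local limit of the transition density}

The rescaled path $v(x)=V(tx)$ solves $v''+ptv'+qt^2v=\mu t^2+\sigma t^{3/2}\dot B$ on $[0,1]$. Hence
\begin{equation}\label{scale}
A_t(w,w')=\sigma^{-2}t^{-3}\,\Psi(t,\mu t^2;tw,tw'),
\end{equation}
where $\Psi$ is quadratic in its last two arguments, with coefficients that are smooth in the first two near $(0,0)$. Minimizing $\frac12\int v''^2$ gives
\[
\Psi(0,0;S+\zeta,S+\zeta')=2(\zeta^2+\zeta\zeta'+\zeta'^2).
\]

Put $\bar w_0=S/\tau$ and let $\bar w_1,\dots,\bar w_n$ minimize $\sum_iA_{t_i}(\bar w_{i-1},\bar w_i)$. In the unknowns $\zeta_i=\tau\bar w_i-S$ the first order conditions form a tridiagonal system. Up to $o(1)$ in each coefficient and right-hand side, it reads
\[
2\zeta_{i-1}+8\zeta_i+2\zeta_{i+1}=0\quad(0<i<n),\qquad2\zeta_{n-1}+4\zeta_n=0 .
\]
By diagonal dominance, $\max_i|\zeta_i|=o(1)$.

Substitute $w_i=\bar w_i+\sigma\sqrt\tau\,u_i$. The linear terms in $u_1,\dots,u_n$ cancel, so
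\begin{equation}\label{fact}
\prod_{i=1}^nK_{t_i}(w_{i-1},w_i)=\text{const}\cdot e^{-\ell u_0}\prod_{i=1}^nG_i(u_{i-1},u_i),\qquad
G_i=c_0\,e^{-Q_i}\,\frac{(w_i)_+}{\bar w_i}\,\pi_{t_i}.
\end{equation}
Here $Q_i$ is the homogeneous quadratic part of $A_{t_i}$ in the new variables, and $c_0$ is fixed below. For fixed $\tau$, the coefficient $\ell$ is bounded.

By \eqref{scale}, $Q_i(u,u')\to2(u^2+uu'+u'^2)$. For bounded $u,u'$ the mean of the rescaled bridge tends to $x\mapsto Sx$ in $C^1$, and its fluctuation in $C^1$ is of order $\tau^{3/2}$. The bridge is thus increasing with probability tending to one, and $\pi_{t_i}\to1$. It follows that
\[
G_i(u,u')\to G(u,u')=c_0\,e^{-2(u^2+uu'+u'^2)}
\]
locally uniformly, under the bound $C(1+|u'|)e^{-(u^2+u'^2)/2}$. So $G_i\to G$ in Hilbert--Schmidt norm on $L^2(\R)$, and $G_i1\to G1$ in $L^2(\R)$.

By Mehler's formula, $c_0$ can be chosen so that $G$ has the eigenvalues $(-\rho)^j$, $j\ge0$. Its orthonormal eigenfunctions $H_j$ are the Hermite functions with $H_0(u)\propto e^{-\sqrt3u^2}$.

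\begin{proof}[Proof of the optimality in Theorem \ref{corr}]
Take $\psi(w)\propto e^{-pw^2/(2\sigma^2)}$ on $[0,\infty)$ and $t_1=\dots=t_k=\tau\to0$. Center as above, but include $pw_0^2/(2\sigma^2)$ in the exponent and minimize over $w_0$ as well. This adds the equation $4\zeta_0+2\zeta_1=0$, again up to $o(1)$, and removes the term $\ell u_0$. The conditional law of $(u_0,\dots,u_k)$ converges, with its moments, to the Gaussian law with density proportional to $\prod_iG(u_{i-1},u_i)$. For this law the tridiagonal system gives
\[
\e[u_j\mid u_0]=(-1)^j\,\frac{\rho^{k-j}+\rho^{j-k}}{\rho^k+\rho^{-k}}\,u_0 .
\]
By symmetry $u_0$ and $u_k$ have the same variance, so their correlation is $(-1)^kr_k$.
\end{proof}

We also need the effect of lengthening one interval by $\Delta=\sigma\tau^{5/2}/(6S)$ while keeping the centers $\bar w_i$ fixed. The vector of linear coefficients of $A_t$ in the variables $(u_{i-1},u_i)$ is
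\[
\sigma^{-1}\tau^{1/2}t^{-2}\,\nabla\Psi(t,\mu t^2;t\bar w_{i-1},t\bar w_i),
\]
where $\nabla$ acts on the last two arguments. At this point $\nabla\Psi=o(1)$, the Hessian is $\left(\begin{smallmatrix}4&2\\2&4\end{smallmatrix}\right)+o(1)$, and $\mu t=O(1)$. So the derivative of this vector in $t$ is $6S\sigma^{-1}\tau^{-5/2}((1,1)+o(1))$. Replacing $t_i$ by $t_i+\Delta$ therefore replaces $G_i$ in \eqref{fact} by $c_iG_i'$, where
\begin{equation}\label{tilt}
G_i'(u,u')\to G'(u,u')=e^{-u-u'}G(u,u')
\end{equation}
in the same senses as before. For fixed $\tau,\eta,\mu$, the scalar $c_i$ lies between two positive constants.

\subsection*{Products of nearly equal operators}

Operators act on the right, so that $fG(u')=\int f(u)G(u,u')\,du$.

\begin{lemma}\label{cone}
Let $\mathcal G$ be self-adjoint, with a unit eigenvector $\xi$ of eigenvalue $\pm1$ and with norm at most $1/3$ on $\xi^\perp$. Let $\|\mathcal G_j-\mathcal G\|\le\delta<1/12$ and $f_j=f_{j-1}\mathcal G_j$. Put $x_j=|\langle f_j,\xi\rangle|$, and call $s_j=\|f_j-\langle f_j,\xi\rangle\xi\|/x_j$ the slope of $f_j$.
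\begin{enumerate}
\item[(a)] If $s_0\le1$, then $s_j\le2^{-j}+6\delta$ and $x_j\ge(1-2\delta)^jx_0$ for all $j$.
\item[(b)] If $s_j>1$, then $\|f_{j+1}\|\le(3/4+\delta)\|f_j\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $s_j\le1$ then $\|f_j\|\le2x_j$. So $x_{j+1}\ge(1-2\delta)x_j$ and
\[
s_{j+1}\le\frac{s_j/3+2\delta}{1-2\delta}\le\frac{s_j}2+3\delta\le1 .
\]
Iteration gives (a). If $s_j>1$ then $\|f_j\mathcal G\|^2\le\frac59\|f_j\|^2$, which gives (b).
\end{proof}

We apply the lemma to $G$ with $\xi=H_0$. We also apply it to the exterior square $\rho^{-1}\wedge^2G$ with $\xi=H_0\wedge H_1$. In both cases the norm on $\xi^\perp$ is $\rho<1/3$. We choose a positive $\delta=o(1)$ that bounds all the norms $\|G_i-G\|$ and $\rho^{-1}\|\wedge^2G_i-\wedge^2G\|$.

\begin{lemma}\label{low}
Let $\tau,\eta$ be small enough, and put $\rho_\delta=\rho(1-2\delta)/(1+\delta)^2$. There are $m$, $k_0$ and $c>0$, which may depend on $\tau,\eta,\mu$, such that
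\[
e_k\ge c\,\rho_\delta^k\;\p(T_1,\dots,T_{m+k+1}\in J),\qquad k\ge k_0 .
\]
\end{lemma}

\begin{proof}
Let $n=m+k+1$, with $m$ to be chosen, and let $P(\mathbf t)$ be the stationary density of $(T_1,\dots,T_n)$. No constant below depends on $k$ or on $\mathbf t\in J^n$. By \eqref{fact},
\[
P(\mathbf t)=N(\mathbf t)\,\langle f_0G_1\cdots G_{n-1},G_n1\rangle,\qquad f_0(u)=\nu(\bar w_0+\sigma\sqrt\tau\,u)\,e^{-\ell u},
\]
for some $N(\mathbf t)>0$. Put $f_j=f_0G_1\cdots G_j$.

\emph{Step 1: choice of $m$.} Lemma \ref{stat} gives $\|f_0\|\le C$ and $f_0\ge cH_01_{[-1,1]}$. The function $H_01_{[-1,1]}$ has slope less than $1$. Since the kernels are nonnegative, Lemma \ref{cone}(a) gives $\|f_j\|\ge c(1-2\delta)^j$. As $1-2\delta>3/4+\delta$, part (b) forces the slope of $f_j$ to become at most $1$ within a bounded number of steps. By part (a) we can then fix $m$ so that $f_{m-1}$ always has slope at most $7\delta$. Thus $\hat f=f_{m-1}/\|f_{m-1}\|=H_0+o(1)$.

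\emph{Step 2: a determinant.} Put
\[
y_0=\hat fG_m,\quad y_1=\hat fG_m',\quad z_0=G_n1,\quad z_1=G_n'1,\quad \Pi=G_{m+1}\cdots G_{m+k}.
\]
Consider the matrix $\mathsf M=(\langle y_i\Pi,z_j\rangle)_{i,j=0,1}$. Its entries are at most $C(1+\delta)^k$, and
\[
\det\mathsf M=\big\langle(y_0\wedge y_1)\,{\wedge^2}\Pi,\ z_0\wedge z_1\big\rangle .
\]
By \eqref{tilt} and Gaussian integration, $y_0,y_1,z_0,z_1$ converge to positive multiples of
\[
H_0,\qquad H_0\,e^{-(1-\rho)u},\qquad e^{-3u^2/2},\qquad e^{-3u^2/2-u/2}.
\]
The squared coefficient of $H_j$ in the second function is proportional to $v^j/j!$, where $v=(1-\rho)^2/(4\sqrt3)<0.1$. Since $\sum_{j\ge2}v^j/j!<v$, the limit of $y_0\wedge y_1$ has slope less than $1$. The third function is positive and even, and the fourth is not orthogonal to $H_1$. So the limit of $z_0\wedge z_1$ has a nonzero component along $H_0\wedge H_1$. For small $\tau,\eta$ and for $k\ge k_0$, Lemma \ref{cone}(a) gives
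\[
|\det\mathsf M|\ge c\,\rho^k(1-2\delta)^k .
\]
The smaller singular value of $\mathsf M$ is $|\det\mathsf M|/\|\mathsf M\|$, and it is therefore at least $c\rho_\delta^k\,\mathsf M_{00}$.

\emph{Step 3: comparison with a chain of order $k$.} For $i,j\in\{0,1\}$, let $\mathbf t^{ij}$ be obtained from $\mathbf t$ by adding $i\Delta$ to $t_m$ and $j\Delta$ to $t_n$. Then
\[
P(\mathbf t^{ij})=N(\mathbf t)\,\|f_{m-1}\|\,c_m^i\,c_n^j\,\mathsf M_{ij}.
\]
So the matrix $(P(\mathbf t^{ij}))$ is at distance at least $c\rho_\delta^kP(\mathbf t)$ from every matrix of rank at most one. Let $f^{(k)}$ be the conditional density of an ISI given the previous $k$, and define
\[
R(\mathbf t)=P(t_1,\dots,t_n)-P(t_1,\dots,t_{n-1})\,f^{(k)}(t_n\mid t_{m+1},\dots,t_{n-1}).
\]
The subtracted term is a function of $t_m$ times a function of $t_n$, so its values at the four points form a matrix of rank at most one. Hence $\sum_{i,j}|R(\mathbf t^{ij})|\ge c\rho_\delta^kP(\mathbf t)$. Integrating over $J^n$ gives
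\[
4\|R\|_{L^1}\ge c\,\rho_\delta^k\;\p(T_1,\dots,T_n\in J).
\]

It remains to show that $\|R\|_{L^1}\le2e_k$. By Jensen's inequality $\|R\|_{L^1}\le\e\int|f^{(\infty)}-f^{(k)}|$, where $f^{(\infty)}$ is the density given the whole past. Two densities $f,\tilde f$ with hazard rates $h,\tilde h$ satisfy $\min(f,\tilde f)\ge\min(h,\tilde h)\,e^{-\int_0^t\max(h,\tilde h)}$. Consequently
\[
\frac12\int|f-\tilde f|\le\int|h-\tilde h|\,e^{-\int_0^t\max(h,\tilde h)}dt\le\int|h-\tilde h|\,e^{-\int_0^th}dt .
\]
We take $h=h_\infty$ and $\tilde h=h_k$, and then take expectations.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}(i)]
Given $\mu$, choose $\tau,\eta$ so that $|\mu|\le bS/\tau$ and Lemma \ref{low} applies. The function $w\mapsto\p_w(T_1\in J,\,W_1\in[1,2])$ is positive and lower semicontinuous. So it is at least some $\gamma_0>0$ on $[1,2]$, and $\p(T_1,\dots,T_n\in J)\ge\nu([1,2])\gamma_0^n$. This gives $e_k\ge c(\rho_\delta\gamma_0)^k$ for $k\ge k_0$. For $k<k_0$ we use $e_k\ge e_{k_0}/2$.
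\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Fix a small $\eta$, put $\tau=bS/\mu$, and let $\mu\to\infty$. Let $I$ be the set of slopes $w=zS/\tau$ with $|z-1|\le\eta/2$. The following limits hold in probability, uniformly in $w\in I$. First, $V^w(\tau x)-zSx\to0$ uniformly for $x\in[0,2]$. Hence $T_1/\tau-1/z\to0$, and \eqref{drift} gives
\[
W_1-w-bS(1/z-1)\to0 .
\]
The values $1/z$ lie in a compact subset of $(1-\eta,1+\eta)$. The limiting step $bS(1/z-1)$ is bounded, while the length of $I$ tends to infinity. For $|z-1|\ge\eta/4$ this step is bounded away from zero and points towards the middle of $I$. Therefore
\[
\gamma_\mu=\inf_{w\in I}\p_w(T_1\in J,\ W_1\in I)\to1 .
\]
Since $\nu(I)>0$, Lemma \ref{low} gives $\liminf_ke_k^{1/k}\ge\rho_\delta\gamma_\mu$. Let $\mu\to\infty$ and then $\eta\to0$, so that $\rho_\delta\to\rho$. The upper bound in (i) gives the reverse inequality.
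\end{proof}

\end{document}
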